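# Sharp Limits of Periodic Sampling in Global Adaptive Control of First-Order Nonlinear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies global adaptive control of $\dot x=f^{\mathsf T}(x)\theta+u+d$ through a zero-order hold of fixed period $T$. The state is scalar, and $\theta\in\mathbb R^l$ is unknown but lies in a known ball. The regressor $f$ is assumed to be elementary at infinity (it belongs to a Hardy field), up to a bounded term with bounded derivative. Without disturbance, global regulation is possible if and only if $\int_{\mathbb R}dx/(1+\|f(x)\|)=\infty$, and it is then achieved in finite time with any period. A bounded disturbance lowers the critical growth to $|x|\ln|x|$. Suppose the slope of the drift is asymptotically at most $L\ln|x|$ in magnitude. If $LT<(1+\ln l)/l$, a controller that sees only the samples and knows no disturbance bound keeps every solution bounded, with an ultimate bound that vanishes with the disturbance. For every $l$, no larger constant is valid, whatever controller is used. If the adaptation law may read the state continuously, the sharp constant is $1$. For odd regressors, some period tolerates bounded disturbances if and only if $f(x)=O(|x|\ln|x|)$.

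## I. Introduction

A digital controller reads its sensor and refreshes its actuator on a clock. For nonlinear plants, the usual analysis emulates a continuous-time law and estimates a maximum allowable sampling period (MASP) for that law [2]. Without growth conditions the guarantee is typically semi-global, although suitably structured plants admit global designs [3]. Event-triggered control can recover global results, but it watches the state at all times. Periodic event-triggered control [4] tests the triggering condition only at clock ticks.

Unknown parameters make the problem harder. The event-triggered adaptive design of [5] gives practical stabilization. The designs of [6], [7] also sample the estimator, under Lipschitz conditions on the nonlinearities. Regulation-triggered identification [8] relies on continuous measurements. Zhu and Chen [1] dispensed with the global Lipschitz condition for the scalar plant $\dot x=f^{\mathsf T}(x)\theta+u$. Their trigger and adaptation law both use the continuous state, and their periodic designs, which are not adaptive, are semi-global. They leave open the sampling of the adaptation law and periodic event-triggered control. Both lead to one question: which of these plants can be controlled globally when everything runs on a fixed clock, and how slow may the clock be?

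Limits valid for all feedback laws are best understood in discrete time. The critical growth exponent is $4$ for one unknown coefficient [9], [10], and a polynomial criterion covers several coefficients [11], [12]. Recently Liu [13] found the value $3\sqrt3/2$ when the exponent is also unknown. For sampled continuous-time plants, Xue and Guo [14] bounded the admissible period for a nonparametric drift of linear growth. They also gave a superlinear example with Brownian noise that no period stabilizes. These results do not locate the boundary for the plant of [1]. Its sampled map is nonlinear in $\theta$, and a sample reveals only an average of the drift against a measure that depends on $\theta$.

This paper makes three contributions for that plant, under the regularity condition of Assumption 2.1. First, an integral test decides whether the undisturbed plant can be regulated with a fixed period (Theorem 3.1). Second, with bounded disturbances, one controller works whenever $LT<\tau(a)$, where $L$ measures the slope of the drift against $\ln|x|$ and $\tau(a)\ge(1+\ln l)/l$ is an explicit function of the growth exponents of $f$ (Theorem 4.1). Third, $\tau(a)/L$ is the exact MASP over all controllers for a family of plants on which continuous adaptation gives $1/L$ (Theorem 5.2). Thus sampling the adaptation law has a cost, and the worst cost grows with the number of parameters.

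Consistent parameter sets, recursions for the logarithm of the state, and destabilization by a convergent sequence of parameters are ideas from [10], [12], [13]. The Noetherian argument in Theorem 3.1 is of the kind used by Sontag [15]. Our controller stores all data and solves a nonconvex problem at each step. It establishes what is achievable, and no computational efficiency is claimed.

Section II formulates the problem. Section III gives the controller and treats the undisturbed plant. Section IV treats disturbances, and Section V proves the converse results. Examples and conclusions follow in Sections VI and VII.

**Notations.** $\|\cdot\|$ is the Euclidean norm, $\langle x\rangle=\sqrt{1+x^2}$, and $\log_X y=\ln y/\ln X$. The letter $C$ denotes constants independent of the time index and of the large variable in use. A bound $A\le X^{o(1)}B$ means that, for each $\epsilon>0$, $A\le X^\epsilon B$ for all large $X$, uniformly in the remaining variables. Lower bounds are read likewise.

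## II. Problem Formulation of Periodic Adaptive Control

Consider
$$\dot x=f^{\mathsf T}(x)\theta+u+d(t),\qquad x\in\mathbb R,\tag{1}$$
where $f\in C^1(\mathbb R;\mathbb R^l)$ is known, $\theta\in\Theta=\{\vartheta:\|\vartheta\|\le\theta_b\}$ with $\theta_b>0$ known, and $d$ is measurable with $|d|\le\bar d$. Put $x_k=x(kT)$. The input is $u(t)=u_k$ on $[kT,(k+1)T)$, where either

- $u_k=\kappa_k(x_0,\dots,x_k)$ (*sampled adaptation*), or
- $u_k=\kappa_k(x|_{[0,kT]})$ (*continuous adaptation*).

The maps $\kappa_k$ are arbitrary. The first class contains every periodic event-triggered controller with checking period $T$, zero-order hold and sampled estimator.

A period is *allowable* if, for each $\bar d>0$, some controller makes every solution exist and remain bounded on $[0,\infty)$. Let $T_s^*\le T_c^*$ be the suprema of the allowable periods in the two classes, with $\sup\emptyset=0$. Define
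$$L=\theta_b\limsup_{|x|\to\infty}\frac{\|f'(x)\|}{\ln|x|}\in[0,\infty].$$

A *Hardy field* is a field of germs of real functions at $+\infty$ that is closed under differentiation. Each element is eventually monotone and has a limit in $[-\infty,\infty]$. In particular, L'Hôpital's rule always applies to a quotient of unbounded elements. The functions built from $x$ and constants by arithmetic operations, $\exp$ and $\ln$ form a Hardy field [16].

**Assumption 2.1.** $f=f_h+f_b$, where both terms are $C^1$ and $f_b,f_b'$ are bounded. The components of $f_h(x)$ and $f_h(-x)$ belong to a Hardy field containing the constants, $x$ and $\ln x$.

Suppose Assumption 2.1 holds and $L<\infty$. Since quotients have limits, Gaussian elimination gives combinations $\phi_1,\dots,\phi_m$ of the components of $f_h$, with $0\le m\le l$, such that $\phi_m\to+\infty$, $\phi_i/\phi_{i+1}\to+\infty$, and
$$f^{\mathsf T}(s)\eta=\sum_{i=1}^m\beta_i(\eta)\phi_i(s)+\chi(s,\eta).\tag{2}$$
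Here the $\beta_i$ are linear, and $\chi,\partial_s\chi$ are bounded for $s\ge0$, $\|\eta\|\le2\theta_b$. The *growth exponents* are
$$a_i=\lim_{s\to\infty}\frac{s\phi_i'(s)}{\phi_i(s)}=\lim_{s\to\infty}\frac{\ln\phi_i(s)}{\ln s}.$$
They satisfy $1\ge a_1\ge\dots\ge a_m\ge0$. With $a_0=1$ and $a_i=0$ for $i>m$, set
$$\tau(a)=\min_{r\ge1}\Big\{\ln r+\sum_{i=0}^{l}(a_i-a_{i+1})r^{-i}\Big\}.\tag{3}$$
The weights $a_i-a_{i+1}$ are nonnegative and sum to one. Hence
$$\frac{1+\ln l}{l}=\min_{r\ge1}\{\ln r+r^{-l}\}\le\tau(a)\le1.\tag{4}$$

**Remark 2.1.** The expression in (3) is convex in $\ln r$, with derivative $1-\sum_{i\ge1}a_i$ at $r=1$. So $\tau(a)<1$ exactly when $a_1+\dots+a_l>1$.

## III. Periodic Sampling Control Design

### A. The Controller

**Lemma 3.1.** For $x,y\in\mathbb R$ and $\vartheta\in\mathbb R^l$, there is a unique constant $U=U(x,y,\vartheta)$ such that $\dot\xi=v_\vartheta(\xi):=f^{\mathsf T}(\xi)\vartheta+U$ carries $x$ to $y$ in time $T$. It is strictly increasing in $y$ and real analytic in $\vartheta$. If $x\ne y$, then
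$$U(x,y,\vartheta)-U(x,y,\vartheta')=-\int f^{\mathsf T}(s)(\vartheta-\vartheta')\,d\mu(s),\tag{5}$$
where $\mu$ is the probability measure between $x$ and $y$ with density proportional to $1/(v_\vartheta v_{\vartheta'})$. Also $\nabla_\vartheta U=-\int f\,d\mu$, with $\vartheta'=\vartheta$.

**Proof:** Solutions are constant or strictly monotone. So $U=-f^{\mathsf T}(x)\vartheta$ if $y=x$. If $y>x$, the requirement is that $v_\vartheta>0$ on $[x,y]$ and $\int_x^y ds/v_\vartheta=T$. Over the admissible $U$, this integral decreases strictly from $+\infty$ to $0$, because $f$ is locally Lipschitz. This gives existence and uniqueness. The implicit function theorem gives analyticity and the gradient. Subtracting the equations for $\vartheta$ and $\vartheta'$ gives (5). The case $y<x$ is symmetric, and monotonicity in $y$ is the comparison principle. ∎

Define the residual
$$e_j(\vartheta)=U(x_j,x_{j+1},\vartheta)-u_j.$$
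It is the constant disturbance with which $\vartheta$ explains the $j$th transition. Put $J_0=0$ and
$$J_k(\vartheta)=\begin{cases}\max_{j<k}|e_j(\vartheta)| & \text{(sampled adaptation)},\\ \operatorname{ess\,sup}_{[0,kT]}|\dot x-u-f^{\mathsf T}(x)\vartheta| & \text{(continuous adaptation)}.\end{cases}$$
In both cases $J_k$ is continuous in $\vartheta$ and nondecreasing in $k$. The comparison principle gives $J_k(\theta)\le\bar d$, and $|e_j(\vartheta)|\le J_k(\vartheta)$ for $j<k$.

**Algorithm 1.** At time $kT$:

1. Let $w_k$ be the least element of $\{0\}\cup\{2^n:n\in\mathbb Z\}$ with $w_k\ge\min_\Theta J_k$.
2. Let $P_k=\{\vartheta\in\Theta:J_k(\vartheta)\le w_k\}$.
3. Choose $\hat\theta_k\in P_k$ maximizing $U(x_k,0,\cdot)$.
4. Apply $u_k=U(x_k,0,\hat\theta_k)+w_k$.

The algorithm does not use $\bar d$. It errs deliberately toward positive states, so the analysis takes place on one half-line.

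### B. The Undisturbed Plant

**Theorem 3.1.** Let $d=0$, let $T>0$ be arbitrary, and put $I=\int_{\mathbb R}dx/(1+\|f(x)\|)$.

(i) If $I=\infty$, a controller with sampled adaptation makes every solution exist and vanish identically after finitely many periods. Assumption 2.1 is not needed here.

(ii) If $I<\infty$ and Assumption 2.1 holds, then for every large $x_0$ and every $u_0$, some $\theta\in\Theta$ causes escape to infinity before time $T$.

**Proof:** (i) After replacing $(x,u)$ by $(-x,-u)$ if necessary, the integral diverges at $+\infty$. Then no solution with constant input escapes to $+\infty$. Use Algorithm 1. We have $w_k=0$ and $\theta\in P_k$, so $u_k\ge U(x_k,0,\theta)$. By comparison, no escape to $-\infty$ occurs either.

The set $P_k$ is the common zero set in $\Theta$ of the analytic functions $e_0,\dots,e_{k-1}$. By Frisch's theorem [17], the ring of germs of real analytic functions along a compact semianalytic set is Noetherian. So $P_{k+1}=P_k$ for all large $k$. For such $k$,
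$$U(x_k,x_{k+1},\hat\theta_k)=u_k=U(x_k,0,\hat\theta_k),$$
and hence $x_{k+1}=0$. A monotone solution that vanishes at both ends of a period vanishes throughout it.

(ii) One component of $f_h$ dominates the others at $+\infty$. So there is $\theta^+\in\Theta$ such that $h=f_h^{\mathsf T}\theta^+$ is eventually increasing and at least a positive multiple of $\|f\|$. Then $\int^\infty ds/h<\infty$, and so $s/h(s)\to0$. Likewise, there are $\theta^-\in\Theta$ and $c>0$ with $f^{\mathsf T}\theta^-\le-c\|f\|$ near $-\infty$. Scaling $\theta^-$ and $c$ down, we may assume $f^{\mathsf T}\theta^-\le h/4$ near $+\infty$.

Let $x_0=X$ be large. If $u_0\ge-h(X)/2$, the plant with $\theta^+$ has velocity at least $h/4$ on $[X,\infty)$. It escapes within time $4\int_X^\infty ds/h$. Otherwise the plant with $\theta^-$ escapes within time
$$\frac{8X}{h(X)}+\int_{-\infty}^{-X}\frac{ds}{c\|f(s)\|}.$$
Both times tend to zero as $X\to\infty$. ∎

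## IV. Robust Adaptive Control

**Theorem 4.1.** Let $L<\infty$, and apply Algorithm 1 to (1) in either of the following cases:

(i) adaptation is continuous and $LT<1$;

(ii) adaptation is sampled, Assumption 2.1 holds, and $LT<\tau(a)$.

Then $x$ and $u$ are bounded for every $x_0$, every $\theta\in\Theta$ and every bounded $d$. Moreover,
$$\limsup_{t\to\infty}|x(t)|\le\gamma(\bar d),$$
where $\gamma\in\mathcal K_\infty$ depends only on $f$, $\theta_b$ and $T$.

We prepare the proof with two lemmas. Fix a closed-loop solution, on which constants in this section may depend. It exists for all time because $\|f(x)\|=O(|x|\ln|x|)$.

The sequence $w_k\le2\bar d$ is nondecreasing, so it takes finitely many values. Say $w_k=w$ for $k\ge k_1-1$. From then on the compact sets $P_k$ decrease to a nonempty set $P_\infty$. Fix $\theta^*\in P_\infty$ and put $g=f^{\mathsf T}\theta^*$. Since $|e_k(\theta^*)|\le w$,
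$$U(x_k,x_{k+1},\theta^*)\ge u_k-w\ge U(x_k,0,\theta^*)\qquad(k\ge k_1-1).$$
Thus $x_k\ge0$ for $k\ge k_1$. For these $k$, define
$$E_k=2w+\max_{0\le s\le x_k}|f^{\mathsf T}(s)(\hat\theta_k-\theta^*)|.$$
Let $H(\sigma)=\sigma$ for $\sigma\le1$ and $H(\sigma)=1+\ln\sigma$ for $\sigma\ge1$. Note that $H(\sigma)\le\sigma$.

**Lemma 4.1.** Let $\lambda>\max\{0,\limsup_{s\to+\infty}g'(s)/\ln s\}$. There is $X_0$ such that, for $k\ge k_1$, $X\ge\max\{x_k,X_0\}$ and $\sigma\ge0$,
$$E_k\le X^\sigma\ \Longrightarrow\ H(\log_Xx_{k+1})\le H(\sigma)+\lambda T.$$

**Proof:** We may assume $x_{k+1}>0$. Let $\xi$ be the monotone solution from $x_k$ to $x_{k+1}$ with parameter $\theta^*$ and input $u_k+e_k(\theta^*)$. Let $\hat\xi$ be the one from $x_k$ to $0$ with parameter $\hat\theta_k$ and input $u_k-w$. Then $\zeta=\xi-\hat\xi$ runs from $0$ to $x_{k+1}$, and
$$|\dot\zeta-g(\xi)+g(\hat\xi)|\le E_k.\tag{6}$$
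Since $0\le\hat\xi\le X$, for large $X$ we have $\dot\zeta\le\lambda\zeta\ln\max\{X,\zeta\}+X^\sigma$ whenever $\zeta\ge0$. If also $\lambda\ln X\ge1$, then $z=\zeta+X^\sigma$ satisfies $\dot z\le\lambda z\ln\max\{X,z\}$. This says that $\frac{d}{dt}H(\log_Xz)\le\lambda$. Integrate from the last zero of $\zeta$. ∎

The second lemma extrapolates from $m$ approximate point evaluations. Its proof is in the Appendix.

**Lemma 4.2.** Let $m\ge1$ and fix $c,C>0$. Suppose $X=y_0\ge y_1$, $y_j\ge2y_{j+1}$ for $1\le j<m$, and $y_m\ge X^c$. Suppose that, for $1\le i,j\le m$, the numbers $A_{ji}$ and $\beta_i$ satisfy
$$|A_{ji}-\phi_i(y_j)|\le y_j^{a_i-c},\qquad\Big|\sum_{i}A_{ji}\beta_i\Big|\le C.$$
Then
$$\max_i|\beta_i|X^{a_i}\le X^{o(1)}\prod_{i=1}^m\Big(\frac{y_{i-1}}{y_i}\Big)^{a_i}\le\frac{X^{1+o(1)}}{y_m}.$$

**Proof of Theorem 4.1:** Choose $\lambda>L$ with $\lambda T<1$ in case (i) and $\lambda T<\tau(a)$ in case (ii). Lemma 4.1 with $\sigma=2$ gives, after enlarging $X_0$,
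$$x_{k+1}\le\max\{x_k,X_0\}^b,\qquad b=2e^{\lambda T}.\tag{7}$$
Steps 1–4 show that $(x_k)$ is bounded. Step 5 gives the remaining claims.

*Step 1: continuous adaptation.* We have $|f^{\mathsf T}(\hat\theta_k-\theta^*)|\le2w$ on the range of $x|_{[0,kT]}$, which contains $[x_{k_1},x_k]$ when $x_k\ge x_{k_1}$. So $E_k\le C$. By Lemma 4.1, $x_{k+1}\le x_k^{\lambda T+o(1)}<x_k$ whenever $x_k$ is large. With (7), this proves boundedness in case (i).

*Step 2: a coarse estimate in case (ii).* Put $N(X,\eta)=\max_i|\beta_i(\eta)|X^{a_i}$, with $N=0$ if $m=0$. By (2),
$$\max_{[0,X]}|f^{\mathsf T}\eta|\le C+X^{o(1)}N(X,\eta).\tag{8}$$
Let $x_k=X$ be large, let $\vartheta\in P_k$, and put $\eta=\vartheta-\theta^*$. For a large level $Y\le X$, take the first $j\ge k_1$ with $x_{j+1}\ge Y$. Then $j<k$, and (7) gives $[x_j,x_{j+1}]\subset[Y^{1/b},Y^b]$. Since $|e_j(\vartheta)-e_j(\theta^*)|\le2w$, formula (5) gives a point $y$ in this interval with $|f^{\mathsf T}(y)\eta|\le2w$.

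Use the levels $Y=X^{b^{-3i}}$, $i=1,\dots,m$. The resulting points satisfy the hypotheses of Lemma 4.2 with $A_{ji}=\phi_i(y_j)$. Put $c=b^{-3m-1}/3$, so that $y_m\ge X^{3c}$. For large $X$ we obtain
$$N(X,\eta)\le X^{1-2c},\qquad 2w+\max_{[0,X]}|f^{\mathsf T}\eta|\le X^{1-2c}.\tag{9}$$

By Assumption 2.1, $L^*=\lim_{s\to+\infty}g'(s)/\ln s$ exists. If $L^*\le0$, apply Lemma 4.1 with $\sigma=1-2c$ and with a rate smaller than $c/T$ in place of $\lambda$. This gives $x_{k+1}<x_k$ whenever $x_k$ is large, and boundedness follows from (7). So assume $L^*>0$, which forces $m\ge1$.

*Step 3: an upward transition measures the drift at its starting point.* Let $x_j=X$ be large, $x_{j+1}>X$, $\vartheta\in P_{j+1}$ and $\eta=\vartheta-\theta^*$. Consider the velocities $v_\vartheta,v_{\theta^*}>0$ and the measure $\mu$ of Lemma 3.1 on $[X,x_{j+1}]\subset[X,X^b]$.

The nominal solution moves down, so $f^{\mathsf T}(X)\hat\theta_j+u_j-w<0$. By (9), applied to $\vartheta$ and $\hat\theta_j$, both velocities at $X$ are at most $p:=2X^{1-2c}$. On $[X,X^b]$ we have $|\phi_i'|\le X^{a_i-1+o(1)}$. Hence (2) and (9) give $|f'^{\mathsf T}\eta|\le C$ there. Since $L^*>0$, both velocities have slope between $1$ and $C\ln X$. With $\Delta=s-X$, each of them satisfies
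$$\Delta\le v\le p+C\Delta\ln X.$$

If $x_{j+1}-X>p$, the normalizing integral of $\mu$ is at least $1/(Cp\ln^2X)$. Therefore
$$\int\Delta\,d\mu\le p+Cp\ln^2X\int_p^{X^b}\frac{d\Delta}{\Delta}\le X^{1-2c+o(1)}.$$
The last bound is immediate if $x_{j+1}-X\le p$. Combining it with the bound on $\phi_i'$, and using (2) and (5), we get
$$\Big|\int\phi_i\,d\mu-\phi_i(X)\Big|\le X^{a_i-c},\qquad\Big|\sum_i\beta_i(\eta)\int\phi_i\,d\mu\Big|\le C.\tag{10}$$

*Step 4: the sharp recursion.* Suppose $(x_k)$ is unbounded. Choose $\epsilon>0$ with $\lambda T+2\epsilon<\tau(a)$, and fix a large integer $M$. Start from an index $j_M$ with $x_{j_M}$ very large. Going backward, let $j_i$ be the last index in $[k_1,j_{i+1})$ with $x_{j_i}\le x_{j_{i+1}}/2$. Write $X_i'=x_{j_i}$. By (7), all of $X_0',\dots,X_M'$ are defined and as large as we wish, provided $x_{j_M}$ is large enough. Moreover,
$$2X_i'\le X_{i+1}'<2x_{j_i+1}\le(X_i')^{b+1}.\tag{11}$$
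In particular, each transition $j_i$ with $i<M$ is upward. Put $\alpha_i=\ln X_i'$ and $\rho_i=\ln(\alpha_{i+1}/\alpha_i)\in[0,\ln(b+1)]$.

Fix $m\le i<M$. The estimate $\hat\theta_{j_i}$ belongs to $P_{j_n+1}$ for every $n<i$, so (10) applies to it at each earlier transition $j_n$. Apply Lemma 4.2 with $y_n=X'_{i-n}$ and the constant $\min\{c,(b+1)^{-m}\}$. With (8), this gives $E_{j_i}\le(X_i')^{\sigma_i+\epsilon}$, where
$$\sigma_i=\sum_{n=1}^ma_n\frac{\alpha_{i-n+1}-\alpha_{i-n}}{\alpha_i}\ge0.$$
Lemma 4.1 and (11) then give $1+\rho_i-\epsilon\le\sigma_i+\epsilon+\lambda T$. After summation by parts, this reads
$$\rho_i+\sum_{n=0}^m(a_n-a_{n+1})e^{-(\rho_{i-1}+\dots+\rho_{i-n})}\le\lambda T+2\epsilon,$$
where the exponent is zero for $n=0$.

Average over $m\le i<M$, and let $\bar\rho\ge0$ be the mean of $\rho_i$. The mean of $\rho_{i-1}+\dots+\rho_{i-n}$ is $n\bar\rho+O(1/M)$. Jensen's inequality and (3), with $r=e^{\bar\rho}$, give
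$$\tau(a)\le\lambda T+2\epsilon+O(1/M).$$
This is false for large $M$. So $(x_k)$ is bounded.

*Step 5: the ultimate bound.* Choose $C_0$ with $\theta_b\|f'(s)\|\le\lambda\ln(1+|s|)+C_0$ for all $s$. For each $k$, now use in (6) a point $\theta^*\in P_\infty$ nearest to $\hat\theta_k$. Decreasing compact sets converge to their intersection, so $E_k\to2w\le4\bar d$. Gronwall's inequality gives
$$x_{k+1}\le E_kTe^{C_0T}(1+\max\{x_k,x_{k+1}\})^{\lambda T}.$$
Thus $R=\limsup x_k$ satisfies $R(1+R)^{-\lambda T}\le4\bar dTe^{C_0T}$. Since $\lambda T<1$, it follows that $R\le\gamma_0(\bar d)$ for some $\gamma_0\in\mathcal K_\infty$.

Between samples, compare $x$ with the monotone solution having the true parameter and input $u_k+e_k(\theta)$. With $S=\max\{|x_k|,|x_{k+1}|\}$, their distance is bounded by the solution of
$$\dot z=(\lambda\ln(1+S+z)+C_0)z+2\bar d,\qquad z(0)=0.$$
Its value $Z(S,\bar d)$ at time $T$ is finite, continuous and nondecreasing, and $Z(S,0)=0$. So $x$ is bounded, and we may take $\gamma(\bar d)=\gamma_0(\bar d)+Z(\gamma_0(\bar d),\bar d)$. Finally, $u_k$ is bounded by the mean value theorem applied to the nominal solution $\hat\xi$. ∎

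## V. Limits on the Sampling Period

### A. A Limit That Holds Even for Known Parameters

**Lemma 5.1.** Fix $C_1$, $\lambda>0$, $r>1$ and $\sigma\le1$ with $1-\sigma+\ln r<\lambda T$. Let $v\in C^1$ satisfy $v'(s)\ge\lambda\ln|s|-C_1$ for $s\ne0$, and let $\dot\xi=v(\xi)$. Put
$$X=|\xi(0)|,\qquad p=|v(\xi(0))|,\qquad Y=\max\{X,p\}.$$
If $p\ge X^\sigma$ and $X$ exceeds a threshold independent of $v$, then either $\xi$ escapes by time $T$ or $|\xi(T)|\ge Y^r$.

**Proof:** Put $\Delta=|\xi-\xi(0)|$. The mean of $\ln|s|$ over an interval is at least the logarithm of its largest absolute endpoint, minus $1+1/e$. Over the interval traversed by $\xi$, it is therefore at least $\ln\max\{X,\Delta\}-3$. So for any fixed $\lambda'\in(0,\lambda)$ and large $X$,
$$|v(\xi)|\ge p+\lambda'\Delta\ln\max\{X,\Delta\}.\tag{12}$$
Since $Y/p\le X^{1-\sigma}$, the time needed to reach $\Delta=2Y^r$ is at most
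$$\frac{\ln(1+\lambda'X^{1-\sigma}\ln X)}{\lambda'\ln X}+\frac1{\lambda'}\ln\frac{\ln(2Y^r)}{\ln Y}.$$
This tends to $(1-\sigma+\ln r)/\lambda'$, which is less than $T$ for $\lambda'$ near $\lambda$. Monotonicity of $\xi$ finishes the proof. ∎

Define
$$\underline L=\sup_{\theta\in\Theta}\ \liminf_{|x|\to\infty}\frac{f'(x)^{\mathsf T}\theta}{\ln|x|}.$$

**Theorem 5.1.** If $\underline LT>1$, then for any $\bar d>0$ no controller keeps all solutions bounded, even with continuous adaptation and knowledge of $\theta$.

**Proof:** Choose $\theta$ and $\lambda>1/T$ with $f'(s)^{\mathsf T}\theta\ge\lambda\ln|s|-C_1$. Choose $\sigma<0$ and $r>1$ as in Lemma 5.1. Whatever $u_k$ is, one of the constant disturbances $\pm\bar d$ gives an initial speed of at least $\bar d$, and $\bar d\ge|x_k|^\sigma$ for large $|x_k|$. Starting from a large $|x_0|$, we obtain either escape or $|x_{k+1}|\ge|x_k|^r$ for all $k$. ∎

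**Corollary 5.1.** Let Assumption 2.1 hold with $f_h$ odd. With the conventions $1/0=\infty$ and $1/\infty=0$,
$$\frac{1+\ln l}{l}\cdot\frac1L\le T_s^*\le T_c^*=\frac1L.$$
In either class, some period is allowable if and only if $f(x)=O(|x|\ln|x|)$. Every period is allowable if and only if $f(x)=o(|x|\ln|x|)$.

**Proof:** The function $f_h'$ is even, and each component of $f_h'(x)/\ln x$ has a limit in $[-\infty,\infty]$. Together with L'Hôpital's rule, this gives
$$\underline L=L=\theta_b\lim_{x\to\infty}\frac{\|f(x)\|}{x\ln x}.$$
Apply Theorems 4.1 and 5.1 and (4). ∎

**Remark 5.1.** The proof of Theorem 5.1 also works with $d\tanh x$ in place of $d$, so that the uncertainty vanishes at the origin. For example, $\dot x=x^3+d\tanh x+u$ cannot be stabilized globally with any fixed period. Hence no redesign with a zero-order hold can make the semi-global periodic result of [1, Section IV] global in general.

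### B. The Cost of Sampled Adaptation

Consider the regressors
$$f_1(x)=x\ln\langle x\rangle,\qquad f_i(x)=\langle x\rangle^{a_i}\ \ (2\le i\le l),\tag{13}$$
where $1=a_1>a_2>\dots>a_l>0$. They satisfy Assumption 2.1, their growth exponents are the $a_i$, and $L=\underline L=\theta_b$.

**Theorem 5.2.** For the regressors (13),
$$T_s^*=\frac{\tau(a)}{\theta_b},\qquad T_c^*=\frac1{\theta_b}.$$
More precisely, let $\theta_bT>\tau(a)$ and $\bar d>0$. There is $r>1$ such that, for every controller with sampled adaptation and every large $|x_0|$, some $\theta\in\Theta$ and some $d$ with $|d|\le\bar d$ give $|x_k|\ge|x_0|^{r^k}$ for all $k$.

The proof needs the sensitivity of a residual to the parameters. Fix $r>1$, $c>0$, $\lambda\in(0,\theta_b)$, and a closed ball $\Theta_0\subset\Theta$ of positive radius on which $\vartheta_1\ge\lambda$. Uniformly on $\Theta_0$,
$$\lambda\ln|s|-C\le f'(s)^{\mathsf T}\vartheta\le C\ln(2+|s|).\tag{14}$$
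The next lemma is proved in the Appendix.

**Lemma 5.2.** Suppose the transition from $x_j$ to $x_{j+1}$ is generated by $\theta^\circ\in\Theta_0$ with $d=0$ and initial speed $p^\circ$. Put $Y=\max\{|x_j|,p^\circ\}$, and suppose $|x_{j+1}|\ge Y^r$. Then, uniformly on $\Omega_j=\{\vartheta\in\Theta_0:|\vartheta_1-\theta_1^\circ|\le Y^{-c}\}$ as $|x_j|\to\infty$,
$$|\partial_1e_j|\le Y^{1+o(1)},\qquad-\partial_ie_j=Y^{a_i+o(1)}\quad(2\le i\le l).\tag{15}$$

**Proof of Theorem 5.2:** By Theorems 4.1 and 5.1, only the last assertion remains. Since $\theta_bT>\tau(a)$, we can choose $r>\nu>1$, $\lambda\in(0,\theta_b)$ and $\sigma$ with
$$\sigma<1-\nu\sum_{i=1}^l(a_i-a_{i+1})r^{-i},\qquad1-\sigma+\ln r<\lambda T.\tag{16}$$
Put $\delta=\min_{1\le i\le l}(a_i-a_{i+1})$ and $2c=\delta\min\{\nu-1,\,1-\nu/r\}$. Let $\theta^{(0)}$ be the center of $\Theta_0$.

We construct samples $x_k$, parameters $\theta^{(k)}\in\Theta_0$ and scales $Y_k$. Transition $j$ will be generated by $\theta^{(j+1)}$ with $d=0$. The scale $Y_j$ will be the number $Y$ of Lemma 5.2 for that transition, and $|x_{j+1}|\ge Y_j^r$ will hold. For $-l\le j<0$, define artificial data
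$$Y_j=|x_0|^{r^j},\qquad e_j(\vartheta)=-\sum_iY_j^{a_i}\vartheta_i.$$
These satisfy (15) as well, and $Y_{j+1}\ge Y_j^r$ throughout. Suppose the construction has reached $x_k$ and $\theta^{(k)}$, and put $X=|x_k|$.

*Step 1: a box of perturbations.* Put $B_{l+1}=1$ and
$$B_i=B_{i+1}Y_{k-i}^{-\nu(a_i-a_{i+1})}\qquad(1\le i\le l).$$
Let $n_i(y)=B_iy^{a_i}$, so that
$$\frac{n_i(y)}{n_{i+1}(y)}=\Big(\frac{y}{Y_{k-i}^\nu}\Big)^{a_i-a_{i+1}}.$$
Since $1<\nu<r$, we have the following two facts.

- At $y=Y_{k-i}$, $1\le i\le l$, the term $n_{i+1}$ exceeds every other $n_q$ by a factor of at least $y^{2c}$.
- At $y=X$, the term $n_1$ exceeds every other $n_q$ by a factor of at least $y^{2c}$.

As $n_{l+1}=1$, the first fact gives
$$B_q\le n_q(Y_{k-l})\le Y_{k-l}^{-2c}\qquad(q\le l).\tag{17}$$
Also $B_1\le Y_{k-1}^{-2c}$. Each update will lie in its box $\mathcal B=\{\eta:|\eta_q|\le B_q\text{ for all }q\}$. If $|x_0|$ is large, summing these bounds shows that $\theta^{(k)}+\mathcal B\subset\Theta_0$. It also shows that first coordinates in this set differ from $\theta_1^{(j+1)}$ by at most $\sum_{n\ge j}Y_n^{-2c}\le Y_j^{-c}$, for $0\le j<k$. So (15) holds on $\theta^{(k)}+\mathcal B$ for every $j<k$.

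*Step 2: two parameters that fit the past.* Fix $\eta_1=B_1$ or $\eta_1=-B_1$, and consider
$$F_i(\eta)=e_{k-i}(\theta^{(k)})-e_{k-i}(\theta^{(k)}+\eta),\qquad1\le i<l.$$
By (15) and the first fact above, $F_i$ has the sign of $\eta_{i+1}$ on the faces $\eta_{i+1}=\pm B_{i+1}$. The Poincaré–Miranda theorem [18] states that a continuous map on a box with this sign property has a zero. We obtain $\eta^\pm\in\mathcal B$ with $\eta_1^\pm=\pm B_1$ that leave $e_{k-1},\dots,e_{k-l+1}$ unchanged. For $l=1$ there is nothing to solve. By (15) and (17), they change each $e_j$ with $j\le k-l$ by at most $Y_{k-l}^{-c}$.

*Step 3: one of them forces growth.* Use the second fact above, the bound $Y_{k-i}\le X^{r^{-i}}$, and (16). They give
$$|f^{\mathsf T}(x_k)(\eta^+-\eta^-)|\ge n_1(X)\ge2X^\sigma.$$
The input $u_k$ is determined by $x_0,\dots,x_k$. One of the parameters $\theta^{(k)}+\eta^\pm$ therefore gives an initial speed of at least $X^\sigma$. Call it $\theta^{(k+1)}$, and let it generate $x_{k+1}$ with $d=0$. There is no finite escape, by (14). Lemma 5.1 gives $|x_{k+1}|\ge Y_k^r$, which continues the induction.

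*Step 4: one fixed plant.* By (17), $\theta^{(k)}$ converges to some $\theta\in\Theta_0$. For $j\ge0$ we have $e_j(\theta^{(j+1)})=0$. The next $l-1$ updates do not change $e_j$, and the update at stage $k\ge j+l$ changes it by at most $Y_{k-l}^{-c}$. Hence
$$|e_j(\theta)|\le\sum_{n\ge j}Y_n^{-c}\le\bar d$$
if $|x_0|$ is large. The plant with parameter $\theta$ and disturbance $d=e_j(\theta)$ on the $j$th period reproduces all the constructed samples. ∎

**Corollary 5.2.** For every $l\ge1$, the infimum of $LT_s^*$ over all regressors with $l$ components that satisfy Assumption 2.1 and $0<L<\infty$ equals $(1+\ln l)/l$.

**Proof:** Theorem 4.1 and (4) give the lower bound. For the upper bound, let $a_2,\dots,a_l\to1$ in (13), and take $r=l^{1/l}$ in (3). ∎

## VI. Examples

**Example 6.1.** The plant $\dot x=\theta\cos x+u$ of [1] has $L=0$. Algorithm 1 with sampled adaptation regulates it globally with every period and tolerates every bounded disturbance. The same holds for $f(x)=x\sqrt{\ln(2+x^2)}$, which is not globally Lipschitz.

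**Example 6.2.** For $f(x)=x\ln\langle x\rangle\,\ln\ln(3+x^2)$, every period works when $d=0$. No period works against disturbances, however small. For $f(x)=1+x^2$, no period works even when $d=0$.

**Example 6.3.** Let $f(x)=(x\ln\langle x\rangle,\langle x\rangle^{1/2})^{\mathsf T}$ and $\theta_b=1$. The minimum in (3) is attained at $r=(1+\sqrt{17})/4$. Thus $T_s^*\approx0.943$, while $T_c^*=1$. With ten parameters and exponents near one, $T_s^*$ approaches $(1+\ln10)/10\approx0.330$, while $T_c^*$ remains $1$.

## VII. Conclusion

For first-order linearly parameterized plants satisfying Assumption 2.1, a fixed clock has two growth limits. Without disturbances the limit is an integral test. With bounded disturbances it is $|x|\ln|x|$, and the sharp bound on $LT$ is $1$ for continuous adaptation and $(1+\ln l)/l$ for sampled adaptation. The results concern a zero-order hold, exact measurements and a known input gain. The endpoint $LT=\tau(a)$, the exact value of $T_s^*$ for general regressors, and higher-order plants remain open.

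## Appendix

The recursion in the next lemma is the classical one for Chebyshev systems [19].

**Lemma A.1.** Let $\phi_1,\dots,\phi_m$ be positive elements of the Hardy field with $\phi_i/\phi_{i+1}\to\infty$ and finite exponents $a_i=\lim\ln\phi_i(s)/\ln s$. Then $\det[\phi_i(y_j)]>0$ for all sufficiently large $y_1>\dots>y_m$. For each $q>1$, as $y_m\to\infty$ subject to $y_j\ge qy_{j+1}$,
$$\det[\phi_i(y_j)]\ge y_1^{-o(1)}\prod_iy_i^{a_i}.$$

**Proof:** The case $m=1$ is clear. For $i<m$, put $h_i=\phi_i/\phi_m$ and $\psi_i(s)=sh_i'(s)$. Since $h_i\to\infty$, the germ $\psi_i$ is positive, and L'Hôpital's rule gives $\psi_i/\psi_{i+1}\to\infty$.

The exponent of $\psi_i$ is $a_i-a_m$. If $a_i>a_m$, this follows from $\psi_i/h_i\to a_i-a_m$. If $a_i=a_m$, then $\psi_i\le h_i$ eventually, and a negative exponent would make $h_i$ bounded.

Divide the row for $y_j$ by $\phi_m(y_j)$ and subtract consecutive rows. This gives
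$$\det[\phi_i(y_j)]=\prod_{j=1}^m\phi_m(y_j)\int\det[\psi_i(s_j)]_{i,j<m}\prod_{j<m}\frac{ds_j}{s_j},$$
where $s_j$ ranges over $[y_{j+1},y_j]$. Positivity follows by induction. For the lower bound, restrict to $s_j\in[y_j/\sqrt q,y_j]$ and use the induction hypothesis with $\sqrt q$. ∎

**Proof of Lemma 4.2:** Put $\Pi=\prod_iy_i^{a_i}$. By the rearrangement inequality, each term in the expansion of $\det[\phi_i(y_j)]$ is at most $X^{o(1)}\Pi$. Passing to $A$ changes the determinant by at most $X^{-c^2+o(1)}\Pi$. Lemma A.1 therefore gives $\det A\ge X^{-o(1)}\Pi$.

Multiply a cofactor of column $i$ by $X^{a_i}$. Up to a factor $X^{o(1)}$, each resulting term is bounded by a product that assigns the exponents $a_1,\dots,a_m$ to $m$ of the points $y_0,\dots,y_m$, using each point at most once. The exponents are nonnegative and ordered, so such a product is at most $\prod_iy_{i-1}^{a_i}$. Cramer's rule gives the first inequality. The second follows from $a_i\le1$. ∎

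**Proof of Lemma 5.2:** Put $X=|x_j|$, $D=|x_{j+1}-x_j|$ and $\Delta=|s-x_j|$. We have $D\ge Y^r-X\ge2Y$. Integrating the upper bound in (14) over one period gives $D\le Y^C$.

Let $\vartheta\in\Omega_j$, and suppose first that $|e_j(\vartheta)|\le Y/4$. Since $|f^{\mathsf T}(x_j)(\vartheta-\theta^\circ)|\le Y/4$, the initial speed $p=|v_\vartheta(x_j)|>0$ differs from $p^\circ$ by at most $Y/2$. Thus $p\le2Y$ and $\max\{X,p\}\ge Y/2$.

By (12), $|v_\vartheta|\ge p+\Delta$ along the path. By (14), $|v_\vartheta|\le Cp\ln Y$ for $\Delta\le p$. So the measure $\mu$ in the formula $-\nabla e_j=\int f\,d\mu$ has density at most
$$C\ln^2Y\,\frac{p}{(p+\Delta)^2}.\tag{18}$$
The function $p\ln(1+D/p)$ increases with $p$. Hence
$$\int\langle s\rangle\,d\mu\le1+X+Cp\ln(1+D/p)\ln^2Y\le Y^{1+o(1)}.$$
The upper bounds in (15) follow, from $D\le Y^C$ for $i=1$ and from Jensen's inequality for $i\ge2$.

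On the set $|s|\le Y/\ln^3Y$ we have $p+\Delta\ge Y/4$. By (18), this set has mass $O(1/\ln Y)$. So
$$\int\langle s\rangle^{a_i}d\mu\ge\tfrac12(Y/\ln^3Y)^{a_i},$$
which gives the lower bounds.

It remains to remove the supposition. Move from $\theta^\circ$ to $\vartheta$ along a segment in the convex set $\Omega_j$. Initially $e_j=0$. As long as $|e_j|\le Y/4$, the bounds just proved give
$$|e_j|\le Y^{1-c+o(1)}+Y^{a_2+o(1)}<Y/4,$$
with $a_2=0$ if $l=1$. By continuity, the supposition holds throughout $\Omega_j$. ∎
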